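\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{natbib}
\newcommand{\ceq}{\coloneqq}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\wb}{\omega_\mathrm{b}}
\newcommand{\wc}{\omega_\mathrm{c}}
\newcommand{\wq}{\omega_\mathrm{p}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CP}{\mathbb{C}_+}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\begin{document}
\begin{frontmatter}

\title{The Local Waterbed Effect: Bode Integrals with Band-Limited Weights for the Quasiperiodic Disturbance Observer and Other Delay Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bode sensitivity integral fixes the total logarithmic gain of a feedback loop, but it does not say at which frequencies attenuation is repaid.
Muramatsu evaluated it for the quasiperiodic disturbance observer as a limit along lines to the right of the imaginary axis.
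This paper replaces that single identity by one identity for every integrable weight of exponential type $\tau$ and quadratic decay.
The identities hold for any scalar loop that differs from a stable and stabilizing base loop by a term with dead time $\tau$, provided that the sensitivity is analytic and polynomially bounded in the right-half plane and the unstable open-loop poles have bounded real parts.
They are also complete: if irrational loops are allowed, they decide which gain masks, bounded above and away from zero, can be met with prescribed unstable poles.
For the observer with any delayed filter of gain at most one, the unweighted integral is evaluated on the axis over every band $[0,W]$, with an explicit $O(\ln W/W)$ error whose leading constant is best possible.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Feedback cannot attenuate disturbances at all frequencies at will.
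Let $\Gamma(s)$ be a strictly proper rational open-loop transfer function with unstable poles $q_i$, and let the sensitivity function $S\ceq1/(1+\Gamma)$ be stable.
Then (\cite{Bode,FL85})
\begin{align}
\label{eq:bode}
\int_0^\infty\ln|S(j\omega)|d\omega=\pi\sum_i\re q_i-\frac{\pi}{2}\lim_{s\to\infty}s\Gamma(s),
\end{align}
and a similar formula holds in discrete time (\cite{Mohtadi}).
Once the right-hand side is fixed, a lower gain in one band forces a higher gain in another.
This is the waterbed effect.
Equation \eqref{eq:bode} places no limit on the distance between the two bands.

The tradeoff is prominent in repetitive control, where a delay serves as the internal model of a periodic signal (\cite{Hara,Pipeleers}).
The quasiperiodic disturbance observer (QDOB) of \cite{M25} was designed to widen the notches at the harmonics of $\omega_0=2\pi/L$ without amplifying other frequencies.
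Its loop is
\begin{align}
\label{eq:qdob}
\Gamma(s)=kB(s)\frac{1+\Phi(s)}{1-\Phi(s)},\quad B(s)\ceq\frac{\wb}{s+\wb},
\end{align}
where $k\ceq\wc L/2=\tan(\rho L/2)$, $\rho$ is the half-width of a notch, and $\Phi$ is a delayed low-pass filter.
This loop is irrational and may have infinitely many poles on the imaginary axis.
For a multistage linear-phase filter $\Phi$, \cite{M26} proved
\begin{align}
\label{eq:source}
\lim_{\varepsilon\to0^+}\int_0^\infty\ln|S(\varepsilon+j\omega)|d\omega=-\frac{\pi\wb\wc L}{4},
\end{align}
together with a version for the backward Euler discretization.
That paper also observed that the cutoff frequency of $\Phi$ does not enter \eqref{eq:source}, and it left the effect of other discretizations open.

There are several earlier extensions of \eqref{eq:bode} to irrational loops.
\cite{FL87} allowed a rational loop in series with a delay.
\cite{GG} treated meromorphic delay systems, although, as \cite{M26} points out, not with infinitely many sensitivity zeros on the axis.
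\cite{Chang} studied fractional controllers and infinitely many unstable poles, assuming in the latter case that the contribution of a large semicircle has a limit.
Each of these extensions of \eqref{eq:bode} is a single identity for the whole axis.

Achievable sensitivities have been studied separately by interpolation.
\cite{FTZ} minimized the weighted sensitivity of delay systems without restricting the poles of the controller.
For stable controllers, \cite{GP} interpolated the logarithm of the sensitivity at finitely many unstable plant zeros.
\cite{GO} and \cite{WYO} extended that problem to distributed plants.
Theorem~\ref{thm:complete} below borrows the idea of taking the logarithm, with the dead time as the interpolation constraint.

This paper strengthens \eqref{eq:source} as follows.
\begin{itemize}
\item Theorem~\ref{thm:local} gives a Bode integral for every band-limited weight, for all loops in the class of Definition~\ref{def:adm}. The balance of gains holds in every window of width of order $1/\tau$, where $\tau$ is the dead time.
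\item Theorem~\ref{thm:complete} shows that, within this class, these integrals are the only obstruction to meeting a gain mask that is bounded above and away from zero.
\item Theorem~\ref{thm:band} removes the limit and the special filter from \eqref{eq:source}. It treats every finite band and gives the sharp convergence rate.
\item Theorem~\ref{thm:avoid} constructs irrational loops that have the same integral as the QDOB, amplify at no frequency, and have asymptotically optimal periodic notches.
\end{itemize}
An exact tradeoff between depth and peak for constant base loops without unstable open-loop poles, and the dependence on the discretization, are also derived.

The analytic tools are classical.
Theorem~\ref{thm:local} is a half-plane counterpart of the formulas for the Fourier coefficients of $\ln|f|$ on a circle (\cite{RT}).
Without unstable poles or a singular factor, it says that a logarithmic gain is a high-pass function in the sense of \cite{Logan}.
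The proof of Theorem~\ref{thm:complete} follows the extension method of \cite{Krein} for positive definite functions.

\section{Preliminaries}
Let $\CP$ be the open right-half plane and $H^\infty$ the space of bounded analytic functions on it.
A function $X$ is \emph{real} if $X(\bar s)=\overline{X(s)}$.
It \emph{has dead time} $\tau$ if
\begin{align}
\limsup_{x\to+\infty}x^{-1}\ln|X(x)|\leq-\tau,
\end{align}
so that $\tau$ is a lower bound for the actual delay.
Integrals over frequency without limits are taken over $\RR$.
For a real measure $\mu$ with $\int(1+\omega^2)^{-1}d|\mu|<\infty$, write
\begin{align}
\PP[\mu](s)\ceq\frac1\pi\int\frac{\re s}{|s-j\omega|^2}d\mu(\omega).
\end{align}
A function $u$ is identified with the measure $u\,d\omega$.
As $\varepsilon\to0^+$, $\PP[u](\varepsilon+j\omega)$ tends to $u(\omega)$ almost everywhere and in $L^1$ on bounded intervals.

Three standard facts are used.

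\emph{(F1) Phragm\'en--Lindel\"of and Paley--Wiener theorems} (\cite{Boas}, Ch.~6).
If $X\in H^\infty$ has dead time $\tau$, then $|X(s)|\leq\|X\|_\infty e^{-\tau\re s}$.
If an entire function $g(\zeta)$ of exponential type at most $\tau$ is bounded by $C$ on $\RR$, then $|g(\zeta)|\leq Ce^{\tau|\im\zeta|}$.
If it is also integrable on $\RR$, its Fourier transform vanishes outside $(-\tau,\tau)$.

\emph{(F2) Canonical factorization} (\cite{Garnett}, Ch.~II).
Let $X\not\equiv0$ satisfy $X/(s+1)^N\in H^\infty$ for some integer $N\geq0$, and let $q_i$ be its zeros in $\CP$, with multiplicity.
Then
\begin{align}
\label{eq:blaschke}
\sum_i\frac{\re q_i}{1+|q_i|^2}<\infty,
\end{align}
the function $\ln|X(j\omega)|/(1+\omega^2)$ is integrable, and
\begin{align}
\label{eq:factor}
\ln|X(s)|={}&\sum_i\ln\left|\frac{s-q_i}{s+\bar q_i}\right|+\PP[\ln|X(j\cdot)|](s)\notag\\
&-\PP[\sigma](s)-\beta\re s
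\end{align}
for a unique $\beta\geq0$ and a unique singular measure $\sigma\geq0$ with $\int(1+\omega^2)^{-1}d\sigma<\infty$.
If $X$ extends analytically across the imaginary axis, then $\sigma=0$.
The function is \emph{outer} if $\ln|X|=\PP[\ln|X(j\cdot)|]$.
A function in $H^\infty$ is outer if it has positive real part or a bounded reciprocal.

\emph{(F3) Bounded moments} (\cite{Yosida}, Sec.~VI.5).
If $f$ is continuous on $[0,b]$ and $\int_0^be^{nt}f(t)dt$ is bounded for $n=1,2,\ldots$, then $f=0$.

\begin{defn}
\label{def:adm}
A \emph{base loop} is a real $\Gamma_0\in H^\infty$ with $S_0\ceq1/(1+\Gamma_0)\in H^\infty$.
For $\tau>0$, the class $\Adm_\tau(\Gamma_0)$ consists of the real meromorphic functions $\Gamma$ on $\CP$ such that
\begin{itemize}
\item[(A1)] $S/(s+1)^N\in H^\infty$ for some $N\geq0$,
\item[(A2)] the poles $q_i$ of $\Gamma$ in $\CP$ have bounded real parts,
\item[(A3)] $\Gamma-\Gamma_0$ has dead time $\tau$.
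\end{itemize}
\end{defn}
The poles $q_i$ are the zeros of $S$, and there may be infinitely many.
Poles of $\Gamma$ on the imaginary axis are not restricted.
From now on, $\sigma$ denotes the singular measure of $S$.
With $R\ceq S/S_0$,
\begin{align}
\label{eq:R}
R-1=(\Gamma_0-\Gamma)S,\quad\Gamma-\Gamma_0=(R^{-1}-1)/S_0.
\end{align}
Hence, under (A1), condition (A3) holds if and only if $R-1$ has dead time $\tau$.

\begin{defn}
The space $\GG_\tau$ of \emph{weights} consists of the entire functions $g$ of exponential type at most $\tau$ such that $(1+\omega^2)g(\omega)$ is real and bounded on $\RR$.
The subspace $\GG_\tau^\infty$ consists of the weights $g(\zeta)=\int\varphi(t)e^{j\zeta t}dt$ with $\varphi\in C_c^\infty(-\tau,\tau)$.
\end{defn}
By (F1), $(1+|\zeta|^2)|g(\zeta)|$ is bounded on each horizontal strip.
Therefore, \eqref{eq:blaschke} and (A2) make the series
\begin{align}
\label{eq:Pi}
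\Pi(g)\ceq\pi\sum_i\int_{-\re q_i}^{\re q_i}g(\im q_i+j\xi)d\xi
\end{align}
absolutely convergent. Its value is real.

For the QDOB, the only hypothesis on the filter is
\begin{align}
\label{eq:Q}
\Phi\in H^\infty\text{ is real},\ \|\Phi\|_\infty\leq1,\ \Phi\text{ has dead time }\tau>0.
\end{align}
The constants $k$ and $\wb$ are positive, and the base loop is
\begin{align}
\label{eq:base}
\Gamma_0=kB,\quad S_0(s)=\frac{s+\wb}{s+\wq},\quad\wq\ceq(1+k)\wb.
\end{align}
The continuous-time filter of \cite{M26} has gain at most one and is a polynomial in $e^{-Ts}$ divisible by $e^{-\kappa Ts}$, where $T$ is the sampling time and $\kappa\geq1$.
It satisfies \eqref{eq:Q} with $\tau=\kappa T$.

\begin{rem}
\label{rem:base}
A base loop exists under mild conditions, even when no delay is visible.
Suppose that, for large $\re s$, $\Gamma$ is the Laplace transform of a real function $f$ with $e^{-at}f\in L^1(0,\infty)$.
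After increasing $a$, the norm of $e^{-at}f$ is less than one.
The convolution series $c\ceq\sum_{n\geq1}(-1)^{n+1}f^{*n}/n$ then converges in this weighted norm, and its transform is $\Log(1+\Gamma)$.
For every $\tau>0$, the formula
\begin{align}
\label{eq:cep}
S_0(s)\ceq\exp\left(-\int_0^\tau c(t)e^{-st}dt\right)
\end{align}
defines a base loop for which (A2) and (A3) hold.
\end{rem}

\section{Local Waterbed Effect}
\subsection{Main Results}
The first lemma converts a dead time into integral identities.
The second places the QDOB in the class of Definition~\ref{def:adm}.

\begin{lem}
\label{lem:gap}
Let $\nu$ be a real measure on the strip $|\im\zeta|\leq a$ that is invariant under $\zeta\mapsto-\zeta$ and $\zeta\mapsto\bar\zeta$ and satisfies $\int(1+|\zeta|^2)^{-1}d|\nu|<\infty$.
Put
\begin{align}
h_\nu(x)\ceq\frac1\pi\int\frac{x}{x^2+\zeta^2}d\nu(\zeta),\quad x>a.
\end{align}
For $\tau>0$, the following are equivalent:
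\begin{itemize}
\item[(a)] $h_\nu$ has dead time $\tau$;
\item[(b)] $\int g\,d\nu=0$ for all $g\in\GG_\tau^\infty$;
\item[(c)] $\int g\,d\nu=0$ for all $g\in\GG_\tau$.
\end{itemize}
\end{lem}
\begin{pf}
See Appendix~\ref{app:gap}.
\end{pf}

\begin{lem}
\label{lem:qdob}
Under \eqref{eq:Q}, the loop \eqref{eq:qdob} belongs to $\Adm_\tau(kB)$ and has no poles in $\CP$.
Its sensitivity function is outer and satisfies
\begin{align}
\label{eq:peak}
|S(s)|\leq|1+s/\wb|,\quad s\in\CP.
\end{align}
\end{lem}
\begin{pf}
See Appendix~\ref{app:qdob}.
\end{pf}

\begin{thm}
\label{thm:local}
Let $\Gamma\in\Adm_\tau(\Gamma_0)$.
Then, for every $g\in\GG_\tau$,
\begin{align}
\label{eq:local}
\int g(\omega)\ln|S(j\omega)|d\omega={}&\int g(\omega)\ln|S_0(j\omega)|d\omega\notag\\
&+\Pi(g)+\int g\,d\sigma.
\end{align}
Conversely, if a real meromorphic $\Gamma$ satisfies (A1), (A2), $\lim_{x\to+\infty}R(x)=1$, and \eqref{eq:local} for all $g\in\GG_\tau$, then it satisfies (A3).
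In particular, the QDOB under \eqref{eq:Q} satisfies, for every $g\in\GG_\tau$,
\begin{align}
\label{eq:local:qdob}
\int g(\omega)\ln|S(j\omega)|d\omega=\frac12\int g(\omega)\ln\frac{\omega^2+\wb^2}{\omega^2+\wq^2}d\omega.
\end{align}
\end{thm}
\begin{pf}
See Appendix~\ref{app:local}.
\end{pf}

\begin{thm}
\label{thm:complete}
Fix a base loop $\Gamma_0$ and $\tau>0$.
Let $(q_i)$ be a possibly empty sequence in $\CP$ that is symmetric under conjugation, has bounded real parts, and satisfies \eqref{eq:blaschke}.
Let $M$ be an even positive function with $\ln M\in L^\infty(\RR)$.
The following are equivalent.
\begin{itemize}
\item[(a)] Some $\Gamma\in\Adm_\tau(\Gamma_0)$ has exactly the poles $q_i$ in $\CP$ and satisfies $|S(j\omega)|\leq M(\omega)$ almost everywhere.
\item[(b)] Every $g\in\GG_\tau$ with $g\geq0$ on $\RR$ satisfies
\begin{align}
\label{eq:mask}
\int g(\omega)\ln\frac{M(\omega)}{|S_0(j\omega)|}d\omega\geq\Pi(g).
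\end{align}
\end{itemize}
In (a), one can take $S\in H^\infty$ and $e^{\tau s}(\Gamma-\Gamma_0)$ bounded on some half-plane $\re s>b$.
If \eqref{eq:mask} is an equality for all $g\in\GG_\tau$, one can also take $\sigma=0$ and $|S(j\omega)|=M(\omega)$ almost everywhere.
\end{thm}
\begin{pf}
See Appendix~\ref{app:complete}.
\end{pf}

\begin{thm}
\label{thm:band}
Consider the loop \eqref{eq:qdob} under \eqref{eq:Q}.

(a) For every $W>0$,
\begin{align}
\label{eq:band}
&\int_0^W\ln|S(j\omega)|d\omega=\frac W2\ln\frac{W^2+\wb^2}{W^2+\wq^2}\notag\\
&\qquad+\wb\arctan\frac W\wb-\wq\arctan\frac W\wq+r(W),
\end{align}
where, with $\eta\ceq2k\wb/(W^2+\wq^2)^{1/2}$,
\begin{align}
\label{eq:rem}
|r(W)|\leq\frac\eta\tau\left(1+\ln\left(1+\frac\pi\eta\right)\right).
\end{align}

(b) For every $\varepsilon\geq0$, including $\varepsilon=0$,
\begin{align}
\label{eq:total}
\lim_{W\to\infty}\int_0^W\ln|S(\varepsilon+j\omega)|d\omega=-\frac{\pi k\wb}{2}.
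\end{align}

(c) Let $\Phi$ be a polynomial in $e^{-Ts}$ with $\Phi(j\omega_*)=1$ for some real $\omega_*$.
Then $\tau_*\ceq-\Phi'(j\omega_*)\geq\tau$, and along $W=\omega_*+2\pi n/T$ with $n\to\infty$,
\begin{align}
\label{eq:sharp}
r(W)=-\frac{2k\wb}{\tau_*}\frac{\ln W}{W}+O\left(\frac1W\right).
\end{align}
For $\Phi(s)=e^{-\tau s}$, the ratio of the two sides of \eqref{eq:rem} therefore tends to one along this sequence.

(d) If $\Phi$ is any nonzero polynomial in $e^{-Ts}$, then $\int_0^\infty\max\{\ln|S(j\omega)|,0\}d\omega=\infty$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:band}.
\end{pf}

Since $k=\wc L/2$, part (b) contains \eqref{eq:source}.
Identity \eqref{eq:local:qdob} explains why the filter does not appear there, and it gives the same conclusion near each frequency $\omega'$.
Indeed, one may take
\begin{align}
g(\omega)=\frac{1-\cos\tau(\omega-\omega')}{(\omega-\omega')^2},
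\end{align}
whose main lobe is $|\omega-\omega'|<2\pi/\tau$.
The average of $\ln|S|$ in this window is the same for all filters satisfying \eqref{eq:Q}, including $\Phi=0$.
The window is set by the dead time, which is much shorter than $L$ for a long linear-phase filter.

Bound \eqref{eq:peak} quantifies the design rule $\omega_\mathrm{a}\ll\wb$ of \cite{M25}: the gain up to the filter cutoff $\omega_\mathrm{a}$ is at most $(1+\omega_\mathrm{a}^2/\wb^2)^{1/2}$.
Over the whole axis, however, Theorem~\ref{thm:band}(d) shows that the continuous-time QDOB with a nonzero finite impulse response filter always amplifies.
Its negative integral is a conditionally convergent difference of two infinite areas.
The next theorem shows that other loops with the same base avoid amplification exactly.

\begin{thm}
\label{thm:avoid}
Let $S_0$ be given by \eqref{eq:base}.
Let $\psi\geq0$ be even, locally integrable, and $2\pi/L$-periodic with mean one.
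For $\theta>0$, consider the specification
\begin{align}
\label{eq:spec}
|S(j\omega)|\leq|S_0(j\omega)|^{\theta\psi(\omega)}\leq1\quad\text{almost everywhere}.
\end{align}

(a) If $0<\tau<L$, some $\Gamma\in\Adm_\tau(kB)$ without poles in $\CP$ meets \eqref{eq:spec} with $\theta=\tanh^2(\wb(L-\tau)/2)$.
For this loop, $\int_0^\infty\ln|S(j\omega)|d\omega$ converges absolutely to $-\pi k\wb/2$.

(b) For no $\tau>0$ does a loop in $\Adm_\tau(kB)$ meet \eqref{eq:spec} with $\theta>\coth^2(\wb L/2)$, even if it has unstable poles.
\end{thm}
\begin{pf}
See Appendix~\ref{app:avoid}.
\end{pf}

The best exponent is thus $1+O(e^{-\wb(L-\tau)})$ as $\wb(L-\tau)\to\infty$, uniformly in $\psi$ and $k$.
Flat notches of half-width $\rho$ correspond to $\psi=\pi/(\rho L)$ on the bands $|\omega-n\omega_0|\leq\rho$ and $\psi=0$ elsewhere.
A profile with logarithmic singularities at the points $n\omega_0$ drives the gain to zero at every harmonic.

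For a mask with two levels, Theorem~\ref{thm:complete} reduces to one number.

\begin{cor}
\label{cor:prolate}
Let $E=-E\subset\RR$ have positive measure, let $0<M_1<M_2$, and put
\begin{align}
\lambda\ceq\sup\left\{\frac{\int_Eg\,d\omega}{\int g\,d\omega}\ \middle|\ g\in\GG_\tau\setminus\{0\},\ g\geq0\text{ on }\RR\right\}.
\end{align}
For the constant base loop $k\geq0$, a loop in $\Adm_\tau(k)$ without poles in $\CP$ can achieve $|S|\leq M_1$ on $E$ and $|S|\leq M_2$ off $E$, almost everywhere, if and only if
\begin{align}
\label{eq:tradeoff}
M_1^\lambda M_2^{1-\lambda}\geq\frac1{1+k}.
\end{align}
For the base loop $kB$, \eqref{eq:tradeoff} remains necessary for every $\wb$.
If $E=[-W,W]$, then $\lambda$ is the largest prolate spheroidal eigenvalue $\lambda_0(W\tau/2)$.
\end{cor}
\begin{pf}
With $S_0=1/(1+k)$ and $\Pi=0$, condition \eqref{eq:mask} reads $\ln((1+k)M_2)\int g\geq\ln(M_2/M_1)\int_Eg$.
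Taking the supremum over $g$ gives \eqref{eq:tradeoff}.
For the base loop $kB$, use $|S_0(j\omega)|\geq1/(1+k)$.

Each nonnegative weight equals $|f|^2$ on $\RR$ for some $f\in L^2(\RR)$ of exponential type at most $\tau/2$ (\cite{Boas}, Theorem~7.5.1).
The Fourier transforms of functions in $C_c^\infty(-\tau/2,\tau/2)$ are dense among such $f$, and their squared moduli are weights.
Thus $\lambda$ is the supremum of $\int_E|f|^2/\int|f|^2$ over all such $f\neq0$.
For $E=[-W,W]$, this is $\lambda_0(W\tau/2)$ (\cite{SP}).
\end{pf}

Increasing $\wb$ makes \eqref{eq:source} arbitrarily negative, yet it does not relax \eqref{eq:tradeoff}.
The latter can be severe.
\cite{Fuchs} proved that $1-\lambda_0(c)\sim4\sqrt{\pi c}\,e^{-2c}$.
Hence, for $E=[-W,W]$ and fixed $M_1<1/(1+k)$, the least $M_2$ allowed by \eqref{eq:tradeoff} satisfies
\begin{align}
\ln M_2\sim\frac{e^{W\tau}}{\sqrt{8\pi W\tau}}\ln\frac1{(1+k)M_1},\quad W\tau\to\infty.
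\end{align}
Without unstable open-loop poles, the peak grows doubly exponentially in $W\tau$.
An unweighted integral alone is compatible with every $M_2>1$.

\begin{rem}
Formula \eqref{eq:bode} is the wide-window limit of \eqref{eq:local}.
In the setting of Remark~\ref{rem:base}, assume (A1), $\sigma=0$, $\sum_i\re q_i<\infty$, and that the finite limit $f(0^+)$ exists.
If $|f|\leq C$ near zero, then $|f^{*n}(t)|\leq C^nt^{n-1}/(n-1)!$ there, so $c(0^+)=f(0^+)$.
Take $g\in\GG_\tau$ with $g(0)=1$ and put $\hat g(t)\ceq\int g(\omega)\cos\omega t\,d\omega$.
Fourier inversion gives $\int_0^\tau\hat g\,dt=\pi$.
For $W\geq1$, \eqref{eq:cep} gives
\begin{align*}
\int g(\omega/W)\ln|S_0(j\omega)|d\omega=-\int_0^\tau c(t/W)\hat g(t)dt.
\end{align*}
Dominated convergence here and in \eqref{eq:Pi} yields
\begin{align*}
\lim_{W\to\infty}\int g\left(\frac\omega W\right)\ln|S(j\omega)|d\omega=2\pi\sum_i\re q_i-\pi f(0^+).
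\end{align*}
No decay of $\Gamma$ along the imaginary axis is needed.
\end{rem}

In discrete time the QDOB is rational, and the counterpart of \eqref{eq:local:qdob} is elementary.
The first identity below is the usual discrete-time Bode formula, with poles and zeros on the unit circle allowed.

\begin{prop}
\label{prop:dt}
Let $\tilde B(z)$ be real, rational, and proper, with $1+k\tilde B(\infty)\neq0$.
Let $\tilde\Phi$ be a real polynomial in $z^{-1}$ divisible by $z^{-\kappa}$, $\kappa\geq1$.
Assume that $\tilde\Gamma\ceq k\tilde B(1+\tilde\Phi)/(1-\tilde\Phi)$ and $\tilde S\ceq1/(1+\tilde\Gamma)$ have no poles in $|z|>1$.
Then
\begin{subequations}
\label{eq:dt}
\begin{align}
\label{eq:dt0}
&\int_0^{2\pi}\ln|\tilde S(e^{j\Omega})|d\Omega=-2\pi\ln|1+k\tilde B(\infty)|,\\
&\int_0^{2\pi}\cos(n\Omega)\ln|\tilde S(e^{j\Omega})|d\Omega=\pi c_n,\quad1\leq n<\kappa,
\end{align}
\end{subequations}
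where $\sum_{n\geq1}c_nz^{-n}=\Log[(1+k\tilde B(\infty))/(1+k\tilde B(z))]$ near infinity.
The assumption on the poles holds whenever $|\tilde\Phi|\leq1$ on the unit circle and $\tilde B$ is obtained from $B$ by
\begin{align}
\label{eq:alpha}
s\to\frac{1-z^{-1}}{T(\alpha+(1-\alpha)z^{-1})},\quad\frac12\leq\alpha\leq1.
\end{align}
\end{prop}
\begin{pf}
The function $\tilde S$ has no poles or zeros in $|z|>1$.
It is therefore $\tilde S(\infty)$ times a finite product of factors $(1-az^{-1})^{\pm1}$ with $|a|\leq1$.
For each factor, $\ln|1-ae^{-j\Omega}|=-\re\sum_{n\geq1}a^ne^{-jn\Omega}/n$ in $L^2(0,2\pi)$.
Hence $\ln|\tilde S|$ has mean $\ln|\tilde S(\infty)|$, and its cosine coefficients are the coefficients of $\Log(\tilde S/\tilde S(\infty))$ at infinity.
Since $(1+k\tilde B)\tilde S=1+O(z^{-\kappa})$, this proves \eqref{eq:dt}.

Under \eqref{eq:alpha}, $1/(Ts)=\alpha-\frac12+\frac12(z+1)/(z-1)$, so $|z|>1$ implies $s\in\CP$.
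Also $|\tilde\Phi|<1$ there.
Thus $\tilde B$ is finite and nonzero, $\tilde\Gamma$ is finite, and $(1+\tilde\Gamma)/\tilde B$ has real part greater than one.
\end{pf}

For \eqref{eq:alpha}, $\tilde B(\infty)=\alpha\wb T/(1+\alpha\wb T)$.
The choice $\alpha=1$ gives the backward Euler value of \cite{M26}.
Dividing \eqref{eq:dt0} by $2T$ converts it to an integral over $0\leq\omega\leq\pi/T$, which tends to $-\pi\alpha k\wb$ as $T\to0$.
Within this family, only the bilinear transform $\alpha=1/2$ reproduces \eqref{eq:total}, while backward Euler doubles it.
A strictly proper $\tilde B$, such as the forward Euler or zero-order-hold equivalent, gives the value zero whenever the assumption on the poles holds.

\subsection{Numerical Results}
The following values are evaluations of the closed forms above, not simulations.
Take the setting $\mathrm P_2$ of \cite{M26}: $\omega_0=1$ rad/s, $\wb=100$ rad/s, and $\rho=0.25$ rad/s.
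Then $k=1$, $\wq=200$ rad/s, and the total integral is about $-157.1$.
Choose the dead time $\tau=L/2=\pi$ s.

At $W=1000$ rad/s, the explicit terms in \eqref{eq:band} sum to about $-142.20$, and \eqref{eq:rem} gives $|r(W)|<0.24$.
Every filter satisfying \eqref{eq:Q} with this $\tau$ therefore yields
\begin{align*}
-142.45<\int_0^{1000}\ln|S(j\omega)|d\omega<-141.96.
\end{align*}
By \eqref{eq:peak}, the amplification below $10$ rad/s is less than $0.044$ dB.

For flat notches, $\psi=2$ on the harmonic bands, and both bounds on $\theta$ in Theorem~\ref{thm:avoid} differ from one by less than $10^{-100}$.
Below $10$ rad/s, the loop in part (a) attenuates by more than $11.9$ dB throughout these bands, and it amplifies nowhere.
The QDOB has the same total integral and is designed for about $3$ dB at the band edges (\cite{M25}).

\section{Conclusion}
For loops in $\Adm_\tau(\Gamma_0)$, a Bode integral holds for every weight in $\GG_\tau$.
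These integrals determine exactly which masks with bounded logarithm are achievable with given unstable poles.
For the QDOB, the value found by \cite{M26} holds on the imaginary axis for every filter satisfying \eqref{eq:Q}, and the worst-case truncation error has order $\ln W/W$.
A negative value does not remove the local tradeoff, because the filter can only redistribute the attenuation supplied by the base loop.

The loops constructed in Theorems~\ref{thm:complete} and \ref{thm:avoid} are in general irrational and need not have the form \eqref{eq:qdob} with $\|\Phi\|_\infty\leq1$.
Their finite-order approximation and their robustness to modeling errors are not treated here.

\begin{thebibliography}{99}
\bibitem[Boas(1954)]{Boas}
Boas, R.P. (1954). \emph{Entire Functions}. Academic Press.
\bibitem[Bode(1945)]{Bode}
Bode, H.W. (1945). \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand.
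\bibitem[Carneiro et~al.(2019)]{CCM}
Carneiro, E., Chirre, A., and Milinovich, M.B. (2019). Bandlimited approximations and estimates for the Riemann zeta-function. \emph{Publ. Mat.}, 63, 601--661.
\bibitem[Chang et~al.(2022)]{Chang}
Chang, W., Ariaei, F., and Jonckheere, E. (2022). Bode integral limitation for irrational systems. arXiv:2211.10879.
\bibitem[Foias et~al.(1986)]{FTZ}
Foias, C., Tannenbaum, A., and Zames, G. (1986). Weighted sensitivity minimization for delay systems. \emph{IEEE Trans. Autom. Control}, 31, 763--766.
\bibitem[Freudenberg and Looze(1985)]{FL85}
Freudenberg, J.S. and Looze, D.P. (1985). Right half plane poles and zeros and design tradeoffs in feedback systems. \emph{IEEE Trans. Autom. Control}, 30, 555--565.
\bibitem[Freudenberg and Looze(1987)]{FL87}
Freudenberg, J.S. and Looze, D.P. (1987). A sensitivity tradeoff for plants with time delay. \emph{IEEE Trans. Autom. Control}, 32, 99--104.
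\bibitem[Fuchs(1964)]{Fuchs}
Fuchs, W.H.J. (1964). On the eigenvalues of an integral equation arising in the theory of band-limited signals. \emph{J. Math. Anal. Appl.}, 9, 317--330.
\bibitem[Ganesh and Pearson(1986)]{GP}
Ganesh, C. and Pearson, J.B. (1986). Design of optimal control systems with stable feedback. In \emph{Proc. American Control Conference}.
\bibitem[Garnett(1981)]{Garnett}
Garnett, J.B. (1981). \emph{Bounded Analytic Functions}. Academic Press.
\bibitem[G\'omez and Goodwin(1998)]{GG}
G\'omez, G.I. and Goodwin, G.C. (1998). Generalization of integral constraints on sensitivity to time-delay systems. \emph{IEEE Trans. Autom. Control}, 43.
\bibitem[G\"um\"u\c{s}soy and \"Ozbay(2006)]{GO}
G\"um\"u\c{s}soy, S. and \"Ozbay, H. (2006). Sensitivity minimization by stable controllers for a class of unstable time-delay systems. In \emph{Proc. 9th Int. Conf. Control, Automation, Robotics and Vision}.
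\bibitem[Hara et~al.(1988)]{Hara}
Hara, S., Yamamoto, Y., Omata, T., and Nakano, M. (1988). Repetitive control system: A new type servo system for periodic exogenous signals. \emph{IEEE Trans. Autom. Control}, 33, 659--668.
\bibitem[Krein(1940)]{Krein}
Krein, M.G. (1940). Sur le probl\`eme du prolongement des fonctions hermitiennes positives et continues. \emph{Dokl. Akad. Nauk SSSR}, 26, 17--22.
\bibitem[Logan(1965)]{Logan}
Logan, B.F. (1965). \emph{Properties of High-Pass Signals}. Doctoral thesis, Columbia University.
\bibitem[Mohtadi(1990)]{Mohtadi}
Mohtadi, C. (1990). Bode's integral theorem for discrete-time systems. \emph{IEE Proc. D}, 137, 57--66.
\bibitem[Muramatsu(2025)]{M25}
Muramatsu, H. (2025). Quasiperiodic disturbance observer for wideband harmonic suppression. \emph{IEEE Trans. Control Syst. Technol.} arXiv:2406.00362.
\bibitem[Muramatsu(2026)]{M26}
Muramatsu, H. (2026). The waterbed effect on quasiperiodic disturbance observer: Avoidance of sensitivity tradeoff with time delays. \emph{IFAC J. Syst. Control}, 35, 100392. arXiv:2510.25131.
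\bibitem[Pipeleers et~al.(2008)]{Pipeleers}
Pipeleers, G., Demeulenaere, B., De Schutter, J., and Swevers, J. (2008). Robust high-order repetitive control: Optimal performance trade-offs. \emph{Automatica}, 44, 2628--2634.
\bibitem[Rubel and Taylor(1968)]{RT}
Rubel, L.A. and Taylor, B.A. (1968). A Fourier series method for meromorphic and entire functions. \emph{Bull. Soc. Math. France}, 96, 53--96.
\bibitem[Slepian and Pollak(1961)]{SP}
Slepian, D. and Pollak, H.O. (1961). Prolate spheroidal wave functions, Fourier analysis and uncertainty I. \emph{Bell Syst. Tech. J.}, 40, 43--63.
\bibitem[Titchmarsh(1939)]{Titchmarsh}
Titchmarsh, E.C. (1939). \emph{The Theory of Functions}, 2nd edition. Oxford University Press.
\bibitem[Wakaiki et~al.(2012)]{WYO}
Wakaiki, M., Yamamoto, Y., and \"Ozbay, H. (2012). Sensitivity reduction by strongly stabilizing controllers for MIMO distributed parameter systems. \emph{IEEE Trans. Autom. Control}, 57.
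\bibitem[Yosida(1980)]{Yosida}
Yosida, K. (1980). \emph{Functional Analysis}, 6th edition. Springer.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
For $t\geq0$, define
\begin{align}
K(t)\ceq\int\frac{1-\cos\zeta t}{\zeta^2}d\nu(\zeta).
\end{align}
On the strip, the modulus of the integrand is at most $e^{at}\min\{t^2/2,2/|\zeta|^2\}$, and hence at most $e^{at}(2+t^2/2)/(1+|\zeta|^2)$.
Thus $K$ is continuous and $|K(t)|\leq C(1+t^2)e^{at}$.
For $x>a$, Fubini's theorem gives
\begin{align}
\label{eq:laplace}
\int_0^\infty e^{-xt}K(t)dt=\int\frac{d\nu(\zeta)}{x(x^2+\zeta^2)}=\frac{\pi h_\nu(x)}{x^2}.
\end{align}

\emph{(a) implies (b).}
Let $0<b<\tau$. By \eqref{eq:laplace},
\begin{align*}
\int_0^be^{xt}K(b-t)dt=\frac{\pi e^{xb}h_\nu(x)}{x^2}-\int_0^\infty e^{-xt}K(b+t)dt.
\end{align*}
The right-hand side is bounded as $x\to\infty$, so (F3) gives $K=0$ on $[0,b]$.
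Hence $K=0$ on $[0,\tau]$.
Now let $g(\zeta)=\int\varphi(t)e^{j\zeta t}dt$ belong to $\GG_\tau^\infty$.
Its odd part integrates to zero against $\nu$.
After two integrations by parts, its even part is
\begin{align*}
\int\varphi(t)\cos\zeta t\,dt=\int\varphi''(t)\frac{1-\cos\zeta t}{\zeta^2}dt.
\end{align*}
Therefore $\int g\,d\nu=\int\varphi''(t)K(|t|)dt=0$.

\emph{(b) implies (c).}
Fix $\chi\in\GG_\tau^\infty$ with $\chi(0)=1$.
For $g\in\GG_\tau$ and $0<\delta<1/2$, put $g_\delta(\zeta)\ceq g((1-\delta)\zeta)\chi(\delta\zeta)$.
This function has type less than $\tau$ and decays faster than any power on $\RR$.
By (F1) and Fourier inversion, $g_\delta\in\GG_\tau^\infty$.
On the strip, $|g_\delta(\zeta)|\leq C/(1+|\zeta|^2)$ uniformly in $\delta$, and $g_\delta\to g$ pointwise as $\delta\to0$.
Dominated convergence gives $\int g\,d\nu=0$.

\emph{(c) implies (a).}
For $0\leq t\leq\tau$, the function $(1-\cos\zeta t)/\zeta^2$ is in $\GG_\tau$.
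Thus $K=0$ on $[0,\tau]$, and \eqref{eq:laplace} gives $h_\nu(x)=O(x^2e^{-\tau x})$.

\section{Proof of Lemma~\ref{lem:qdob}}\label{app:qdob}
By (F1), $|\Phi(s)|\leq e^{-\tau\re s}<1$ in $\CP$.
Hence $F\ceq(1+\Phi)/(1-\Phi)$ is analytic with positive real part, and $\Gamma=kBF$ has no poles in $\CP$.
In the identity
\begin{align}
\label{eq:return}
1+\Gamma(s)=B(s)\left(1+\frac s\wb+kF(s)\right),
\end{align}
the second factor has real part greater than one.
This proves \eqref{eq:peak} and (A1).
Condition (A3) follows from $\Gamma-kB=2kB\Phi/(1-\Phi)$.

Direct calculation gives
\begin{align}
\label{eq:theta}
S=S_0\frac{1-\Phi}{1-\Theta\Phi},\quad\Theta(s)\ceq\frac{s+(1-k)\wb}{s+(1+k)\wb}.
\end{align}
Since $|\Theta|<1$ in $\CP$, both $1-\Phi$ and $1-\Theta\Phi$ are bounded with positive real part.
They are outer by (F2), as is $S_0$.
Adding and subtracting the three Poisson representations shows that $S$ is outer.

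The allowance for growth in (A1) is needed.
For $\Phi=e^{-\tau s}$, the second factor in \eqref{eq:return} equals one at $s=j\omega$ whenever $k\cot(\omega\tau/2)=\omega/\wb$.
This equation has arbitrarily large solutions, so \eqref{eq:peak} is attained on the axis and $S$ is unbounded.

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
Assume (A1), (A2), and $R(x)\to1$ as $x\to+\infty$.
By \eqref{eq:R}, these conditions hold in both directions of the theorem.
Choose $a\geq0$ with $\re q_i\leq a$ for all $i$.

Let $\nu_q$ be $\pi$ times the sum of the length measures on the segments $\{\im q_i+j\xi:|\xi|\leq\re q_i\}$.
Then $\Pi(g)=\int g\,d\nu_q$, and \eqref{eq:blaschke} gives $\int(1+|\zeta|^2)^{-1}d\nu_q<\infty$.
Since $S$ and $S_0$ are real, the poles $q_i$ are symmetric under conjugation, and $\ln|R(j\omega)|$ and $\sigma$ are even.
Therefore
\begin{align}
\nu\ceq\ln|R(j\omega)|d\omega-\sigma-\nu_q
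\end{align}
satisfies the hypotheses of Lemma~\ref{lem:gap}.

For $x>a$, integrating the derivative of $\ln|x+\xi-j\im q_i|$ with respect to $\xi$ gives
\begin{align*}
\ln\left|\frac{x-q_i}{x+\bar q_i}\right|=-\int_{-\re q_i}^{\re q_i}\re\frac{1}{x-j(\im q_i+j\xi)}d\xi.
\end{align*}
The integrands are positive, so these identities can be summed.
Averaging over $\zeta\mapsto-\zeta$ replaces $1/(x-j\zeta)$ by $x/(x^2+\zeta^2)$, and the symmetry $\zeta\mapsto\bar\zeta$ makes the resulting integral real.
Thus
\begin{align}
\label{eq:segments}
\sum_i\ln\left|\frac{x-q_i}{x+\bar q_i}\right|=-h_{\nu_q}(x).
\end{align}
Apply \eqref{eq:factor} to $S$ and use the fact that $S_0$ is outer.
The result is
\begin{align}
\ln|R(x)|=h_\nu(x)-\beta x,\quad x>a.
\end{align}

For $x^2\geq1+2a^2$, one has $|x^2+\zeta^2|\geq1+|\zeta|^2$ on the strip.
Dominated convergence gives $h_\nu(x)/x\to0$.
Since $R(x)\to1$, it follows that $\beta=0$ and that $R(x)=e^{h_\nu(x)}$ for large $x$.
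By \eqref{eq:R}, (A3) is therefore equivalent to condition (a) of Lemma~\ref{lem:gap}.
Condition (c) of that lemma is \eqref{eq:local}, which proves both directions.
For the QDOB, Lemma~\ref{lem:qdob} gives $\Pi=0$ and $\sigma=0$, and \eqref{eq:local:qdob} follows.

\section{Proof of Theorem~\ref{thm:complete}}\label{app:complete}
Statement (a) implies (b) by \eqref{eq:local}, because $\sigma\geq0$.

Assume (b).
Put $u(\omega)\ceq\ln(M(\omega)/|S_0(j\omega)|)$, which is even and bounded, and define
\begin{align}
\Lambda(g)\ceq\int gu\,d\omega-\Pi(g),\quad g\in\GG_\tau.
\end{align}
The first step is to represent $\Lambda$ by a positive measure.
The weight
\begin{align*}
g_0(\omega)\ceq\frac{1-\cos\tau\omega}{\omega^2}+\frac{1+\cos\tau\omega}{(\omega-\pi/\tau)^2}\geq\frac2{(|\omega|+\pi/\tau)^2}
\end{align*}
belongs to $\GG_\tau$.
The quotients $g/g_0$ with $g\in\GG_\tau$ form a subspace of the real space $C_b(\RR)$ of bounded continuous functions, and this subspace contains $1$.
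Applying (b) to $\|g/g_0\|_\infty g_0\pm g$ gives
\begin{align}
|\Lambda(g)|\leq\Lambda(g_0)\|g/g_0\|_\infty.
\end{align}
By the Hahn--Banach theorem, $g/g_0\mapsto\Lambda(g)$ extends to a functional on $C_b(\RR)$ whose norm equals its value at $1$.
Such a functional is positive.
On the functions vanishing at infinity, it is integration against a finite measure $\mu_1\geq0$.

Set $d\mu\ceq d\mu_1/g_0$.
The lower bound on $g_0$ gives $\int(1+\omega^2)^{-1}d\mu<\infty$.
For $g\in\GG_\tau^\infty$, the quotient $g/g_0$ vanishes at infinity, and so
\begin{align}
\label{eq:rep}
\Lambda(g)=\int g\,d\mu,\quad g\in\GG_\tau^\infty.
\end{align}
Since $\Lambda$ is unchanged when $g(\zeta)$ is replaced by $g(-\zeta)$, the measure $\mu$ may be replaced by its even part.

The second step is to build the loop.
Let $a$ and $\nu_q$ be as in Appendix~\ref{app:local}.
Let $B_q$ be the Blaschke product with zeros $q_i$, normalized to be positive on $(a,\infty)$, which is possible by conjugate symmetry.
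Define
\begin{align}
R(s)\ceq B_q(s)\exp\left(\frac1\pi\int\frac{s\,(u\,d\omega-d\mu)}{s^2+\omega^2}\right),
\end{align}
$S\ceq S_0R$, and $\Gamma\ceq1/S-1$.
These functions are real, and the poles of $\Gamma$ in $\CP$ are exactly the $q_i$.
Because $u$ and $\mu$ are even, the exponent has real part $\PP[u]-\PP[\mu]$.
Hence
\begin{align}
\ln|S|\leq\PP[\ln|S_0(j\cdot)|]+\PP[u]=\PP[\ln M].
\end{align}
Thus $S\in H^\infty$ and $|S(j\omega)|\leq M(\omega)$ almost everywhere.

By \eqref{eq:segments}, $R(x)=e^{h_\nu(x)}$ for $x>a$, where $\nu\ceq u\,d\omega-\mu-\nu_q$.
By \eqref{eq:rep}, this measure satisfies condition (b) of Lemma~\ref{lem:gap}.
Therefore $R-1$ has dead time $\tau$, and $\Gamma\in\Adm_\tau(\Gamma_0)$.
Since $R-1\in H^\infty$, (F1) gives $|R(s)-1|\leq Ce^{-\tau\re s}$.
By \eqref{eq:R}, $e^{\tau s}(\Gamma-\Gamma_0)$ is bounded for large $\re s$.

If $\Lambda=0$, take $\mu=0$.
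Then $\ln|S|=\ln|B_q|+\PP[\ln M]$, which proves the last assertion.

\section{Proof of Theorem~\ref{thm:band}}\label{app:band}
\emph{Parts (a) and (b).}
Using principal logarithms, put
\begin{align}
H\ceq\Log(1-\Phi)-\Log(1-\Theta\Phi).
\end{align}
This function is analytic in $\CP$ and real on the positive axis.
It satisfies $|\im H|<\pi$ and, by \eqref{eq:theta}, $e^H=R$.
Let $x=\re s$.
The segment from $\Theta(s)\Phi(s)$ to $\Phi(s)$ lies in the disk $|z|\leq e^{-\tau x}$.
Integrating $1/(1-z)$ along it gives
\begin{align}
\label{eq:Hbound}
|H(s)|\leq\frac{|1-\Theta(s)|}{e^{\tau x}-1},\quad1-\Theta(s)=\frac{2k\wb}{s+\wq}.
\end{align}

As in Littlewood's lemma (\cite{Titchmarsh}, Sec.~3.8), integrate $H$ around the rectangle $\varepsilon\leq\re s\leq X$, $0\leq\im s\leq W$, where $\varepsilon>0$.
By \eqref{eq:Hbound}, the right edge contributes nothing as $X\to\infty$.
Taking imaginary parts gives
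\begin{align}
\label{eq:littlewood}
\int_0^W\ln|R(\varepsilon+j\omega)|d\omega=-\int_\varepsilon^\infty\im H(x+jW)dx.
\end{align}
On the upper edge,
\begin{align}
\label{eq:edge}
|\im H(x+jW)|\leq\min\left\{\pi,\frac\eta{e^{\tau x}-1}\right\}.
\end{align}
Splitting at $e^{\tau x}=1+\eta/\pi$, the integral of this bound over $x>0$ is
\begin{align}
\label{eq:edgeint}
\frac\pi\tau\ln\left(1+\frac\eta\pi\right)+\frac\eta\tau\ln\left(1+\frac\pi\eta\right),
\end{align}
which is at most the right-hand side of \eqref{eq:rem}.

By Lemma~\ref{lem:qdob}, $\ln|R|$ is the Poisson integral of its boundary values, so it converges to them in $L^1(0,W)$.
Thus \eqref{eq:littlewood} also holds for $\varepsilon=0$.
The explicit terms in \eqref{eq:band} equal $\int_0^W\ln|S_0(j\omega)|d\omega$, and hence
\begin{align}
\label{eq:rexact}
r(W)=-\int_0^\infty\im H(x+jW)dx.
\end{align}
This proves (a).
For (b), \eqref{eq:edgeint} tends to zero as $W\to\infty$ and bounds \eqref{eq:littlewood} for every $\varepsilon\geq0$, while
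\begin{align*}
\int_0^\infty\ln|S_0(\varepsilon+j\omega)|d\omega=\frac\pi2\big((\wb+\varepsilon)-(\wq+\varepsilon)\big)=-\frac{\pi k\wb}2.
\end{align*}

\emph{Part (c).}
The function $\re\Phi(j\omega)$ has a maximum at $\omega_*$, so $\Phi'(j\omega_*)$ is real.
The bound $|\Phi(x+j\omega_*)|\leq e^{-\tau x}$ then gives $\tau_*\geq\tau$.
For $W=\omega_*+2\pi n/T$, the function
\begin{align*}
G(x)\ceq\frac{\Phi(x+jW)}{1-\Phi(x+jW)}
\end{align*}
does not depend on $n$.
It satisfies $|G(x)|\leq1/(\tau x)$, and $G(x)=1/(\tau_*x)+O(1)$ on $(0,1]$.

On the upper edge, $H=-\Log(1+(1-\Theta)G)$, because $e^{-H}=1+(1-\Theta)G$ and $|\im H|<\pi$.
For $2\eta/\tau\leq x\leq1$, one has $|(1-\Theta)G|\leq1/2$ and $1-\Theta=-j\eta+O(\eta^2)$.
Consequently,
\begin{align*}
\im H(x+jW)=\frac\eta{\tau_*x}+O(\eta)+O\left(\frac{\eta^2}{x^2}\right),
\end{align*}
with constants independent of $x$ and of large $n$.
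By \eqref{eq:edge}, the ranges $x<2\eta/\tau$ and $x>1$ contribute $O(\eta)$ to \eqref{eq:rexact}.
Thus $r(W)=-(\eta/\tau_*)\ln(1/\eta)+O(\eta)$, which is \eqref{eq:sharp}.
For $\Phi=e^{-\tau s}$, take $T=\tau$ and $\omega_*=0$, so that $\tau_*=\tau$.

\emph{Part (d).}
The polynomial $\Phi$ is real, nonzero, and without constant term.
Hence $\im\Phi(j\omega)$ is a nonzero odd trigonometric polynomial, and it is negative on some compact interval $J$ of positive length.
On $J$ and its translates $J+2\pi n/T$, the function $F=(1+\Phi)/(1-\Phi)$ is uniformly bounded, and $\im F=2\im\Phi/|1-\Phi|^2\leq-\delta$ for some $\delta>0$.
On these intervals, as $\omega\to\infty$,
\begin{align*}
\ln|S(j\omega)|&=-\re\Gamma(j\omega)+O(\omega^{-2})\\
&=-\frac{k\wb}{\omega}\im F(j\omega)+O(\omega^{-2}).
\end{align*}
This is at least $\delta k\wb/(2\omega)$ for large $\omega$, and the sum of its integrals over the translates diverges.

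\section{Proof of Theorem~\ref{thm:avoid}}\label{app:avoid}
Write
\begin{align}
m(\omega)\ceq-\ln|S_0(j\omega)|=\int_{\wb}^{\wq}\frac{y}{y^2+\omega^2}dy,
\end{align}
so that $\int m\,d\omega=\pi k\wb$.
For $D>0$, put
\begin{align}
v_D(\omega)\ceq\int_{\wb}^{\wq}\frac{y}{y^2+\omega^2}\,\frac{\cosh yD-\cos D\omega}{\cosh yD+1}dy.
\end{align}
The integrand is the known band-limited minorant of the Poisson kernel (see \cite{CCM}).
Its numerator vanishes at $\omega=\pm jy$, so $v_D$ is entire, even, and in $\GG_D$.
The second fraction lies between $\tanh^2(yD/2)$ and one.
Hence
\begin{align}
\label{eq:minorant}
\tanh^2(\wb D/2)\,m\leq v_D\leq m\quad\text{on }\RR.
\end{align}

For $g\in\GG_L$, the periodization $\sum_ng(\omega+2\pi n/L)$ converges absolutely and uniformly on a period.
Its Fourier coefficients are $(L/2\pi)\int g(\omega)e^{-jnL\omega}d\omega$, which vanish for $n\neq0$ by (F1).
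The periodization is therefore constant, and
\begin{align}
\label{eq:periodic}
\int\psi g\,d\omega=\int g\,d\omega,\quad g\in\GG_L,
\end{align}
with absolute convergence.

\emph{Part (a).}
Let $v\ceq v_{L-\tau}$ and $u\ceq(1-\psi)v$.
The function $u$ is even and integrable.
For $g\in\GG_\tau$, the product $vg$ is in $\GG_L$, so \eqref{eq:periodic} gives $\int gu\,d\omega=0$.
Likewise, $\int u\,d\omega=0$.
Define
\begin{align}
S(s)\ceq S_0(s)\exp\left(\frac1\pi\int\frac{s\,u(\omega)}{s^2+\omega^2}d\omega\right).
\end{align}
This function is real and has no zeros in $\CP$.
By Lemma~\ref{lem:gap}, $S/S_0-1$ has dead time $\tau$.
Moreover, $\ln|S|=\PP[u-m]$, and \eqref{eq:minorant} gives
\begin{align}
u-m=-(m-v)-\psi v\leq-\theta\psi m\leq0.
\end{align}
Thus $\|S\|_\infty\leq1$, the loop $\Gamma=1/S-1$ is in $\Adm_\tau(kB)$, and \eqref{eq:spec} holds.
Finally, $\ln|S(j\omega)|=u-m$ is even and integrable, with integral $-\pi k\wb$ over $\RR$.

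\emph{Part (b).}
Suppose that $\Gamma\in\Adm_\tau(kB)$ meets \eqref{eq:spec}.
The Blaschke, singular, and linear terms in \eqref{eq:factor} are nonpositive, so
\begin{align}
x\ln|S(x)|\leq-\frac\theta\pi\int\frac{x^2}{x^2+\omega^2}\psi m\,d\omega,\quad x>0.
\end{align}
By (A3), the left-hand side has the same limit as $x\ln S_0(x)$ for $x\to\infty$, namely $-k\wb$.
Monotone convergence gives $\theta\int\psi m\,d\omega\leq\pi k\wb$.
On the other hand, \eqref{eq:minorant} and \eqref{eq:periodic} give
\begin{align*}
\int\psi m\,d\omega\geq\int\psi v_L\,d\omega=\int v_L\,d\omega\geq\pi k\wb\tanh^2\frac{\wb L}2.
\end{align*}
Hence $\theta\leq\coth^2(\wb L/2)$.

\end{document}
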